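\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\V{\mathcal V}
\def\X{\mathcal X}
\def\E{\mathcal E}
\def\G{\mathcal G}
\def\Ex{\mathbb E}
\def\R{\mathbb R}
\def\Ind{\mathbb I}
\def\pa{{\rm pa}}
\newcommand{\nm}[2]{\Vert #1\Vert_{(#2)}}

\title{Structure learning for CTBNs from noisy and widely spaced snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous time Bayesian networks (CTBNs) describe systems whose components jump at rates governed by a directed graph. Shpak, Miasojedow and Rejchel proved that the graph and the parameters of a log-linear CTBN can be learned from a complete, error-free trajectory. Their conditions force its length to be exponential in the number $d$ of nodes. We obtain the same conclusions from $O(\log d)$ snapshots of one trajectory. The snapshots may have wrong and missing entries, and the gaps between them may be arbitrarily long, provided that they are random. From $n$ snapshots, a polynomial-time estimator attains the optimal rate $\sqrt{\log d/n}$, with a factor polynomial in the in-degree. No stationarity, mixing, reversibility or bound on out-degrees is assumed, and a slower rate holds without sparsity. At bounded in-degree, the graph can be recovered from a sample of optimal order even when the noise law is unknown and the rates are not log-linear.
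\end{abstract}

\section{Introduction}

Regulatory networks, chronic diseases and social systems change continuously, but they are usually inspected only now and then, and with errors. A standard model for such systems is the continuous time Bayesian network (CTBN) of Nodelman, Shelton and Koller \cite{NSK02}. It is a Markov jump process in which the rate of each coordinate depends on its parents in a directed graph. Score-based learning of the graph goes back to \cite{NSK03}, and a variational method for incomplete data is given in \cite{LSK}.

Our starting point is the main theorem of Shpak, Miasojedow and Rejchel \cite{SMR}. It bounds the $l_\infty$-error of a Lasso estimator computed from the whole path on $[0,T]$, and it yields the graph after thresholding. Its assumptions involve the stationary distribution, the spectral gap and a cone invertibility factor. They require $T$ to be exponential in the number $d$ of nodes (Remark~\ref{rem:old}). The authors ask whether partial and noisy observations can be handled. The thesis \cite{Shpak} develops a Monte Carlo algorithm for that case and studies its convergence. We know of no finite-sample guarantee for the case.

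Observation times logarithmic in $d$, without mixing, are known for the Glauber dynamics of Ising models \cite{BGS,GM} and of Gaussian models \cite{SWMM,TD}. The closest result is that of Gaitonde, Moitra and Mossel \cite{GMM}, who treat reversible Ising dynamics of bounded degree from the exact record of all flips. Intermittent observation is posed as a question in \cite{BGS}. Generators of open quantum systems can also be learned from logarithmically many experiments \cite{SF,LTW}, but there the experimenter prepares the initial state and chooses short evolution times.

We strengthen the theorem of \cite{SMR} by weakening both its hypotheses and its data. The system is watched passively, no jump is ever seen, and a node may jump many times between two snapshots. The only condition on the dynamics, besides the form of the rates, is that the rates lie between two positive constants. We prove three results.
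\begin{itemize}
\item With known noise and in-degree at most $k$, the parameters are estimated in polynomial time with error ${\rm poly}(k)\sqrt{\log d/n}$. Without sparsity, the error is a power of $\log d/n$ (Theorem~\ref{thm:main}).
\item With unknown, node-dependent noise and general rates, the graph is recovered from $O_k(\iota^{-2}\log d)$ snapshots, where $\iota$ is the strength of the weakest edge (Theorem~\ref{thm:unknown}).
\item For a complete path, the Lasso itself has error $O(\sqrt k\log^2(2k)\sqrt{\log d/T})$ (Theorem~\ref{thm:lasso}).
\end{itemize}

Several ingredients are classical. Moment conditions based on the generator come from Hansen and Scheinkman \cite{HS} and Duffie and Glynn \cite{DG}. Random sampling as a remedy for aliasing goes back to \cite{SS}, and unbiased correction of noisy covariates appears in \cite{Nak,LW}. Polynomial approximation and Markov's inequality are used for learning generators in \cite{SF}. Our iteration combines online gradient descent \cite{Zin} with shrinking $l_1$-balls \cite{ANW}; online methods were applied to graphical models in \cite{KM}.

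The main new step is the way in which analytic continuation is used. Extrapolating from long gaps to time zero is ill-posed, so estimating the rates by extrapolation would lose the parametric rate. We use it only to choose the weight in an \emph{exact} moment condition. The extrapolation error then multiplies the distance to the true parameter, and it need not tend to zero. A second new step is a restricted eigenvalue bound that holds from every initial state (Lemma~\ref{lem:design}).

Section~\ref{sec:ctbn} recalls the model, and Section~\ref{sec:learn} presents the estimators and the results. Section~\ref{sec:ex} treats computation and lower bounds, and Section~\ref{sec:disc} lists limitations. Auxiliary results and proofs are in the appendices.

\section{Continuous time Bayesian networks}\label{sec:ctbn}

Let $\V$ be a set of $d\ge2$ nodes. As in \cite{SMR}, the nodes are binary, so the state space is $\X=\{0,1\}^\V$. Write $x^w$ for the state $x$ with coordinate $w$ flipped. A CTBN is a Markov jump process $X(t)$ with generator and semigroup
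\[
Lf(x)=\sum_{w\in\V}q_w(x)\,[f(x^w)-f(x)],\qquad P_t=e^{tL}.
\]
For $u\ne w$, the \emph{influence} of $u$ on $w$ is $\max_x|q_w(x^u)-q_w(x)|$. If it is positive, then $u\to w$ belongs to the edge set $\E$ and $u$ belongs to the parent set $\pa(w)$. Cycles are allowed. Throughout, the law of $X(0)$ is arbitrary and
\begin{equation}\label{rates}
0<a\le q_w(x)\le\Delta\qquad\text{for all }w\in\V,\ x\in\X.
\end{equation}

\section{Structure learning for CTBNs}\label{sec:learn}

We first recall the parametrization of \cite{SMR}. Let $z_w(x)\in\{0,1\}^{2d}$ have the coordinates $\Ind(x_w=s)$ and $\Ind(x_w=s)x_u$, where $s\in\{0,1\}$ and $u\neq w$. The matching coordinates of $\theta\in\R^{2d}$ are the intercepts $\theta(s)$ and the slopes $\theta(s,u)$. The vector of slopes is denoted by $\theta^\circ$. The network is \emph{log-linear} if
\begin{equation}\label{loglin}
q_w(x)=\exp\big(\beta_w^\top z_w(x)\big),\qquad w\in\V .
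\end{equation}
Then $u\to w$ exactly when $\beta_w(0,u)\ne0$ or $\beta_w(1,u)\ne0$. Every such network satisfies \eqref{rates} for some $a$ and $\Delta$.

For a fixed node $w$, put $q_\theta=\exp(\theta^\top z_w)$ and $b_\theta=(1-2x_w)q_\theta$, so that $Lx_w=b_{\beta_w}$. The convex set $\Theta=\{\theta:a\le q_\theta\le\Delta\}$ is given by
\begin{equation}\label{Theta}
\theta(s)+\sum_u\min(\theta(s,u),0)\ge\log a,\qquad
\theta(s)+\sum_u\max(\theta(s,u),0)\le\log\Delta,\qquad s=0,1.
\end{equation}
In particular, $\sum_u|\theta(s,u)|\le\log(\Delta/a)$ on $\Theta$.

The data are times $0=t_0<t_1<\dots<t_n$, with $n\ge3$, and snapshots $Y_0,\dots,Y_n\in\R^\V$. We make two assumptions about them.
\begin{itemize}
\item[(S)] The gaps $t_i-t_{i-1}$ are i.i.d.\ and independent of $X$. They have a known density $p$, and $p\ge p_0>0$ on some interval $J=[H,H']$ with $0<H<H'$.
\item[(N)] Given $X$ and the times, the entries $Y_{i,v}$ are independent and lie in $[-B,B]$, where $B\ge1$. The law of $Y_{i,v}$ depends only on $v$ and on $s=X_v(t_i)$. Its mean $W_v(s)$ satisfies $|W_v(1)-W_v(0)|\ge1$.
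\end{itemize}
The interval $J$ may be arbitrarily short and arbitrarily far from zero. We call the snapshots \emph{calibrated} if $W_v(s)=s$. Known noise can always be calibrated by an affine change of each entry.

\begin{example}
Suppose that each entry is recorded with probability $p_1>0$, and that a recorded bit is wrong with probability $p_2<1/2$. Code a missing entry as $0$ and a recorded bit $y$ as $(y-p_2)/(p_1(1-2p_2))$. These snapshots are calibrated, with $B=1/(p_1(1-2p_2))$. If $p_1,p_2$ are unknown and vary between nodes, code the recorded bits as $\pm B$ instead. Then (N) holds whenever $2Bp_1(1-2p_2)\ge1$ at every node.
\end{example}

Every function on $\X$ has a unique expansion $f=\sum_{A\subseteq\V}f_Ax_A$, where $x_A=\prod_{v\in A}x_v$. For $y\in\R^\V$ let $f[y]=\sum_Af_Ay_A$. Put $N=\lfloor(n-1)/2\rfloor$ and $\tau_i=t_{2i+1}-t_{2i}$. Our estimators are built from the statistic
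\begin{equation}\label{D}
D_w(g,f)=\frac1N\sum_{i=1}^N g[Y_{2i}]\,
\frac{K(\tau_i)\,f[Y_{2i+1}]+K'(\tau_i)\,Y_{2i+1,w}}{p(\tau_i)} .
\end{equation}
Here $K$ is a $C^1$ function supported in $J$, and terms with $\tau_i\notin J$ are zero. For calibrated snapshots and $f=Lx_w$, integration by parts shows that every term has mean zero, whatever $K$ is.

To detect a wrong $f$, we take the explicit kernel of Lemma~\ref{lem:kernel}. It depends on an accuracy $\eta\in(0,1]$, has size $O(\eta^{-\alpha_0})$ for a constant $\alpha_0$, and makes $\int K(t)P_t\,dt$ close to the identity. Fix $\varepsilon\in(0,1)$ and write
\[
\lambda_t=\sqrt{\log(d/\varepsilon)/t}.
\]

\paragraph{Calibrated snapshots.}
Each node $w$ is treated separately. Let $G_w(\theta)\in\R^{2d}$ have the coordinates $D_w(g,b_\theta)$, where $g$ runs over the coordinates of $(1-2x_w)z_w$. For a centre $\gamma\in\Theta$ and a radius $R>0$, define
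\[
\Lambda(\gamma,R)=\Big\{\theta\in\Theta:\ |\theta^\circ-\gamma^\circ|_1\le R,\ \ \sum_s|\theta(s)-\gamma(s)|\le5R\Big\}.
\]
A \emph{stage} starts at $\theta^1=\gamma$, iterates the Euclidean projection step
\begin{equation}\label{step}
\theta^{l+1}={\rm Proj}_{\Lambda(\gamma,R)}\Big(\theta^l-\frac{R}{d\sqrt n}\,G_w(\theta^l)\Big),
\end{equation}
and returns the mean $\bar\theta$ of $\theta^1,\dots,\theta^{dn}$. The initial centre $\gamma_0$ has zero slopes and intercepts $\log\Delta$. The initial radius is $R_0=1+2\log(\Delta/a)$, so that $\Lambda(\gamma_0,R_0)=\Theta$. Given a small constant $c_0$, we define two estimators.
\begin{itemize}
\item For $\hat\beta_w$, take $\eta=c_0/k^2$, where $k\ge1$ bounds the in-degree. While $\lambda_n\le\eta^{\alpha_0+1}R$, repeat the following: run a stage, let $\gamma$ be $\bar\theta$ with all slopes but the $2k$ largest in modulus set to zero, and halve $R$. The last centre is $\hat\beta_w$.
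\item For $\tilde\beta_w$, take $\eta=\lambda_n^{1/(\alpha_0+1)}$. If $\eta\le c_0$, return the result of the first stage. Otherwise return $\gamma_0$.
\end{itemize}

\paragraph{Unknown noise and general rates.}
Take $\eta=c_0$. Let $\hat\varphi_w$ minimize
\begin{equation}\label{LP}
\max_{|A|\le2k+1}|D_w(x_A,f)|
\end{equation}
over all real functions $f$ of $x_w$ and at most $k$ other coordinates. Given $\iota>0$, put $u\to w$ in $\hat\E$ if $u\neq w$ and $\sum_{A\ni u}|(\hat\varphi_w)_A|>\iota/(4B^{k+1})$. This rule does not use the means $W_v$.

\subsection{Notations}

The \emph{model constants} are $a,\Delta,B,H,H',p_0$, and they are treated as known. The letters $C,c$ denote positive numbers that may change from line to line. Unless stated otherwise, they depend only on the model constants, and so do $\alpha_0$ and $c_0$. We write $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for the usual norms and $\beta_{\min}$ for the smallest modulus of a nonzero slope.

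For $\varrho\ge1$ let
\[
\nm{f}{\varrho}=\sum_A|f_A|\varrho^{|A|}.
\]
This norm dominates $|f|_\infty$, and it is submultiplicative because $x_Ax_{A'}=x_{A\cup A'}$. We regard $W_v$ as the function $x\mapsto W_v(x_v)$ and put $f^\sharp(x)=f[(W_v(x_v))_{v\in\V}]$. By (N), the mean of $f[Y_i]$ given $X$ and the times is $f^\sharp(X(t_i))$. For calibrated snapshots, $f^\sharp=f$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Assume \eqref{rates}, \eqref{loglin}, {\rm(S)} and {\rm(N)}, with calibrated snapshots. There are $c_0,C,\alpha>0$, depending only on the model constants, such that each of the following holds with probability at least $1-\varepsilon$.
\begin{itemize}
\item[(i)] If every node has at most $k$ parents, then
\begin{equation}\label{mainbound}
\max_w|\hat\beta_w-\beta_w|_\infty\le\max_w|\hat\beta_w-\beta_w|_1\le Ck^\alpha\sqrt{\frac{\log(d/\varepsilon)}{n}}.
\end{equation}
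\item[(ii)] For an arbitrary graph, $\max_w|\tilde\beta_w^\circ-\beta_w^\circ|_2\le C\lambda_n^{1/\alpha}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
In case (i), suppose that $Ck^\alpha\lambda_n\le\vartheta<\beta_{\min}/2$. With probability at least $1-\varepsilon$, the slopes of $\hat\beta$ with modulus above $\vartheta$ are exactly the nonzero slopes of $\beta$. Hence the graph is recovered once $n>4C^2k^{2\alpha}\beta_{\min}^{-2}\log(d/\varepsilon)$.
\end{corollary}

For the graph alone, neither calibration nor \eqref{loglin} is needed.

\begin{theorem}\label{thm:unknown}
Assume \eqref{rates}, {\rm(S)} and {\rm(N)}. Suppose that every node has at most $k$ parents and that every edge has influence at least $\iota\in(0,\Delta]$. There are $c_0,C>0$, depending only on $k$ and the model constants, such that
\[
n\ge C\iota^{-2}\log(d/\varepsilon)\quad\text{implies}\quad \mathbb P(\hat\E=\E)\ge1-\varepsilon.
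\]
\end{theorem}

This covers, for example, the non-additive model M2 of \cite{SMR}, to which their theorem does not apply.

Theorem~\ref{thm:main} also applies to a complete path on $[0,T]$: read it at $\lfloor T/2\rfloor$ times with gaps uniform on $[1,2]$. For such data the Lasso has a better dependence on $k$. Let $\mathcal N_w$ count the jumps of node $w$, and let
\[
\ell_w(\theta)=\frac1T\int_0^Tq_\theta(X(t))\,dt-\frac1T\int_0^T\theta^\top z_w(X(t-))\,d\mathcal N_w(t).
\]
The sum of these functions over $w$ is the negative log-likelihood used in \cite{SMR}. We keep the intercepts, which are omitted there, and leave them unpenalized.

\begin{theorem}\label{thm:lasso}
Assume \eqref{rates} and \eqref{loglin}, with at most $k$ parents per node. There is $C=C(a,\Delta)$ with the following property. If $T\ge Ck^2\log^4(2k)\log(d/\varepsilon)$, then with probability at least $1-\varepsilon$, for every $w$, the function $\ell_w(\theta)+4(\Delta+5)\lambda_T|\theta^\circ|_1$ attains its minimum, and every minimizer $\theta$ satisfies
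\[
|\theta^\circ-\beta_w^\circ|_\infty\le|\theta^\circ-\beta_w^\circ|_2\le C\sqrt k\,\log^2(2k)\sqrt{\frac{\log(d/\varepsilon)}T}.
\]
\end{theorem}

\begin{remark}\label{rem:old}
The main theorem of \cite{SMR} requires, in particular, $T>36\log2/(\pi(x)^2\rho_1)$ for certain states $x\in\X$. Here $\pi$ is the stationary law and $\rho_1\le2d\Delta$ is the spectral gap. Let $\pi_j$ be the stationary mass at Hamming distance $j$ from $x$. Balance of the flow between consecutive distances gives $a(d-j)\pi_j\le\Delta(j+1)\pi_{j+1}$. Hence $\pi_j\ge\binom dj(a/\Delta)^j\pi(x)$, and summation gives $\pi(x)\le(1+a/\Delta)^{-d}$. So for \emph{every} network satisfying \eqref{rates}, that theorem needs
\[
T\ge(1+a/\Delta)^{2d}/(d\Delta).
\]
Its error bound also contains the factor $1/\pi(x)$. The bounds above depend on $d$ only through $\log d$.
\end{remark}

\section{Implementation and examples}\label{sec:ex}

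\subsection{Details of implementation}

The function $b_\theta$ may have exponentially many monomials, but
\begin{equation}\label{product}
b_\theta[y]=(1-y_w)e^{\theta(0)}\prod_{u\ne w}\big(1+(e^{\theta(0,u)}-1)y_u\big)
-y_we^{\theta(1)}\prod_{u\ne w}\big(1+(e^{\theta(1,u)}-1)y_u\big).
\end{equation}
Thus, once the weights in \eqref{D} are computed, $G_w(\theta)$ costs $O(dn)$ operations. By \eqref{Theta}, the projection in \eqref{step} is a convex quadratic program with $O(d)$ variables and constraints. There are $O(\log n)$ stages per node. The cost of the estimators in Theorem~\ref{thm:main} is therefore bounded by a polynomial in $d$ and $n$ that does not depend on $k$. Problem \eqref{LP} is one linear program for each candidate parent set, so its cost is polynomial for fixed $k$.

\subsection{Two examples}

Let $a<\Delta$ and fix an initial state. Two log-linear families, both with $k=1$, show the limits of any method.
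\begin{itemize}
\item[E1] Fix $w$ and $0<\vartheta\le\min(1,\log(\Delta/a))$. For one unknown $u\ne w$, let $q_w(x)=ae^{\vartheta x_u}$. All other rates equal $a$.
\item[E2] For $y\in[0,\Delta-a]$ put $q_\pm=(a+\Delta\pm y)/2$. Let $(q_1,q_2)=(q_+,q_-)$ if $x_1=x_2$, and $(q_1,q_2)=(q_-,q_+)$ otherwise. All other rates equal $a$. The graph is empty for $y=0$ and has two edges for $y>0$.
\end{itemize}

\begin{proposition}\label{prop:lower}
\begin{itemize}
\item[(i)] In E1, let $d\ge17$ and let the whole path be observed up to a time $T$ independent of $X$. If $4a\vartheta^2\,\Ex T\le\log(d-1)$, then every estimator of the graph fails with probability at least $1/2$ for some $u$.
\item[(ii)] In E2, let all gaps equal a constant $\tau\ge2\pi/(\Delta-a)$. Then $y=0$ and $y=2\pi/\tau$ give the same law of the snapshots.
\item[(iii)] In E2, let all gaps be at least $H$. Then the laws of the data for $y=0$ and $y=\Delta-a$ are within total variation distance $2ne^{-(a+\Delta)H}$.
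\end{itemize}
\end{proposition}

The parameters in E1 are $\vartheta$ apart in $l_\infty$, and the influence of the edge is of order $\vartheta$. Take $T=t_n$ in (i). For gaps of finite mean, it follows that the rate $\sqrt{\log d/n}$ in \eqref{mainbound} is optimal. So are the orders $\beta_{\min}^{-2}\log d$ and $\iota^{-2}\log d$ for graph recovery. By (ii), long random gaps cannot be replaced by long equal gaps. By (iii), the constants must grow at least exponentially with $H$.

\section{Discussion}\label{sec:disc}

For fixed in-degree and model constants, noisy and widely spaced snapshots give the same rate as the complete path. This answers the statistical part of the question in \cite{SMR} for noise of type (N). The estimators use moments, and so avoid the non-convex likelihood of the hidden path.

Some limitations remain. We do not claim that the dependence on $k$ is optimal. The exponent $\alpha$ from our proof grows exponentially with $H$, which leaves a gap to Proposition~\ref{prop:lower}(iii). The tuning uses the model constants and the density $p$. With unknown noise we recover the graph but not the rates, at a cost $d^{O(k)}$. We have not studied the procedures numerically.

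\begin{thebibliography}{99}\small
\bibitem{ANW} A.~Agarwal, S.~Negahban, M.~Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. NIPS, 2012.
\bibitem{BGL} D.~Bakry, I.~Gentil, M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BGS} G.~Bresler, D.~Gamarnik, D.~Shah. Learning graphical models from the Glauber dynamics. arXiv:1410.7659.
\bibitem{DG} D.~Duffie, P.~Glynn. Estimation of continuous-time Markov processes sampled at random time intervals. \emph{Econometrica} 72, 2004.
\bibitem{GMM} J.~Gaitonde, A.~Moitra, E.~Mossel. Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173.
\bibitem{GM} J.~Gaitonde, E.~Mossel. A unified approach to learning Ising models: beyond independence and bounded width. arXiv:2311.09197.
\bibitem{HS} L.~Hansen, J.~Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica} 63, 1995.
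\bibitem{KM} A.~Klivans, R.~Meka. Learning graphical models using multiplicative weights. FOCS, 2017.
\bibitem{LTW} L.~Lewis, E.~Tang, J.~Wright. Learning the structure of open quantum systems. arXiv:2606.30358.
\bibitem{LSK} D.~Linzner, M.~Schmidt, H.~Koeppl. Scalable structure learning of continuous-time Bayesian networks from incomplete data. arXiv:1909.04570.
\bibitem{LW} P.-L.~Loh, M.~Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann.\ Statist.} 40, 2012.
\bibitem{MR} C.~Micchelli, T.~Rivlin. A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}, Plenum, 1977.
\bibitem{Nak} T.~Nakamura. Corrected score function for errors-in-variables models. \emph{Biometrika} 77, 1990.
\bibitem{NSK02} U.~Nodelman, C.~Shelton, D.~Koller. Continuous time Bayesian networks. UAI, 2002.
\bibitem{NSK03} U.~Nodelman, C.~Shelton, D.~Koller. Learning continuous time Bayesian networks. UAI, 2003.
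\bibitem{Ovs} L.~Ovsyannikov. A singular operator in a scale of Banach spaces. \emph{Soviet Math.\ Dokl.} 6, 1965.
\bibitem{SS} H.~Shapiro, R.~Silverman. Alias-free sampling of random noise. \emph{J.\ SIAM} 8, 1960.
\bibitem{SWMM} E.~Shen, T.~Wu, M.~Majid, A.~Moitra. Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230.
\bibitem{Shpak} M.~Shpak. Structure learning and parameter estimation for graphical models via penalized maximum likelihood methods. PhD thesis, arXiv:2301.13269.
\bibitem{SMR} M.~Shpak, B.~Miasojedow, W.~Rejchel. Structure learning for CTBN's via penalized maximum likelihood methods. arXiv:2006.07648.
\bibitem{Spe} J.~Speakman. Two Markov chains with a common skeleton. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete} 7, 1967.
\bibitem{SF} D.~Stilck Fran\c ca, L.~Markovich, V.~Dobrovitski, A.~Werner, J.~Borregaard. Efficient and robust estimation of many-qubit Hamiltonians. arXiv:2205.09567.
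\bibitem{TD} V.~Tirukkonda, G.~Dasarathy. Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics. arXiv:2607.18559.
\bibitem{Zin} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\end{thebibliography}

\appendix

\section{Auxiliary results}

We begin with bounds on the drifts $Lx_v$. For $\varrho\ge1$, Bernoulli's inequality gives $1+\varrho|e^t-1|\le e^{\varrho|t|}$. By \eqref{product} and \eqref{Theta},
\begin{equation}\label{bnorm}
\nm{b_\theta}{\varrho}\le(1+2\varrho)\Delta(\Delta/a)^\varrho\qquad(\theta\in\Theta).
\end{equation}
The derivative of $b_\theta$ in a direction $h$ is $b_\theta\,h^\top z_w$, and $\nm{h^\top z_w}{\varrho}\le\varrho(1+\varrho)|h|_1$. Integration along a segment in $\Theta$ gives
\begin{equation}\label{blip}
\nm{b_\theta-b_{\theta'}}{2}\le C|\theta-\theta'|_1\qquad(\theta,\theta'\in\Theta).
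\end{equation}

Under \eqref{loglin} put $M=7\Delta(\Delta/a)^3$. In the setting of Theorem~\ref{thm:unknown} put $M=7^{k+1}\Delta$, and in that setting let all constants depend on $k$ as well. In both cases $\nm{Lx_v}{3}\le M$ for every $v$. In the second case, this follows by expanding $Lx_v$ in the indicators of configurations of $\pa(v)\cup\{v\}$. Define
\[
r=\frac1{2eM},\qquad \Omega=\{\zeta\in\mathbb C:\ {\rm dist}(\zeta,[0,\infty))\le r\}.
\]
The first lemma uses Ovsyannikov's method of scales of norms \cite{Ovs}.

\begin{lemma}\label{lem:analytic}
If $|\zeta|\le r$ and $\varrho\in\{1,2\}$, then $\nm{e^{\zeta L}f}{\varrho}\le2\nm{f}{\varrho+1}$. If $\zeta\in\Omega$, then $|e^{\zeta L}f|_\infty\le2\nm f2$.
\end{lemma}

\begin{proof}
We have $Lx_A=\sum_{v\in A}x_{A\setminus\{v\}}Lx_v$. So for $1\le\varrho<\varrho'\le3$,
\[
\nm{Lf}{\varrho}\le M\sum_A|f_A|\,|A|\varrho^{|A|-1}\le\frac{M}{\varrho'-\varrho}\nm f{\varrho'}.
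\]
Applying this $l$ times with increments $1/l$ gives
\[
\nm{L^lf}{\varrho}\le(Ml)^l\nm f{\varrho+1}\le l!\,(eM)^l\nm f{\varrho+1}.
\]
Summing the exponential series proves the first claim. For the second, write $\zeta=t+\zeta'$ with $t\ge0$ and $|\zeta'|\le r$, and use that $P_t$ contracts the supremum norm.
\end{proof}

The next lemma starts from the Blaschke product formula of optimal recovery, see \cite{MR}.

\begin{lemma}\label{lem:kernel}
There is $\alpha_0\ge2$ with the following property. For every $\eta\in(0,1]$ there is a real $C^1$ function $K$, supported in $J$, such that $|K|_\infty+|K'|_\infty\le C\eta^{-\alpha_0}$ and
\[
\Big|\int K(t)F(t)\,dt-F(0)\Big|\le\eta\sup_\Omega|F|\qquad\text{for every entire function }F.
\]
\end{lemma}

\begin{proof}
We may assume $\sup_\Omega|F|\le1$. The map $\xi\mapsto-\frac r2\log(1-\xi)$ sends the open unit disc into the set $\{{\rm Re}\,\zeta>-\frac r2\log2,\ |{\rm Im}\,\zeta|<\pi r/4\}$, which lies in $\Omega$. So $\Phi(\xi)=F(-\frac r2\log(1-\xi))$ is analytic and bounded by one on the disc. Let $\xi_*=1-e^{-2H'/r}$ and $m=\lceil\log(2/\eta)/\log(1/\xi_*)\rceil$. For $j=1,\dots,m$ put
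\[
s_j=H+\frac{j|J|}{2m},\qquad \xi_j=1-e^{-2s_j/r},\qquad
\Pi(\xi)=\prod_{i=1}^m\frac{\xi-\xi_i}{1-\xi_i\xi},\qquad
c_j=-\frac{\Pi(0)}{\xi_j\Pi'(\xi_j)}.
\]
Apply the residue theorem to $\Phi(\xi)\Pi(0)/(\xi\Pi(\xi))$ on circles whose radii tend to one. Since $|\Pi|=1$ on the unit circle,
\begin{equation}\label{extrap}
\Big|F(0)-\sum_jc_jF(s_j)\Big|\le|\Pi(0)|\le\xi_*^m\le\eta/2 .
\end{equation}
We have $|\xi_i-\xi_j|\ge c|i-j|/m$, and therefore
\[
|\Pi'(\xi_j)|\ge\prod_{i\ne j}|\xi_i-\xi_j|\ge(c/m)^{m-1}(j-1)!\,(m-j)!\ge(c/(2e))^{m-1}.
\]
As $|\Pi(0)|\le\xi_j$, this gives $|c_j|\le C^m$.

Let $\chi(t)=30t^2(1-t)^2\,\Ind(0\le t\le1)$, which is a $C^1$ probability density. Put $\omega=\eta\min(|J|,r)/2$ and
\[
K(t)=\frac1\omega\sum_{j=1}^mc_j\,\chi\Big(\frac{t-s_j}\omega\Big).
\]
This function is supported in $J$. Since $\Omega+t\subset\Omega$ for $t\ge0$, inequality \eqref{extrap} also applies to $F(\cdot+t)$. Cauchy's estimate gives $|F(t)-F(0)|\le t/r\le\eta/2$ for $t\in[0,\omega]$. Hence $|F(0)-\sum_jc_jF(s_j+t)|\le\eta$ for these $t$. Averaging against the density $\omega^{-1}\chi(t/\omega)$ proves the approximation. Finally, $|K|_\infty+|K'|_\infty\le mC^{m+1}\eta^{-2}$ and $m\le C\log(2/\eta)$, which gives the bound on the size.
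\end{proof}

We now show that the dynamics creates enough variability in a fixed time, from any state. The interpolating function $V$ in the proof is standard in semigroup theory \cite{BGL}.

\begin{lemma}\label{lem:design}
Let $0<\delta\le r/5$ and $\kappa=a\delta e^{-\Delta\delta}$. Let $\mu=\nu P_\delta$ for an arbitrary probability measure $\nu$ on $\X$. Then $\mu(x_U=\sigma)\ge\kappa^{|U|}$ for all $U\subseteq\V$ and $\sigma\in\{0,1\}^U$, where $x_U=\sigma$ means that $x$ agrees with $\sigma$ on $U$. Moreover, for all $w$, $h\in\R^{2d}$ and integers $m\ge1$,
\[
|h^\circ|_2^2\le\frac{2m^2}{a\kappa\delta}\Big(\mu\big((h^\top z_w)^2\big)+384\cdot4^{-m}|h|_1^2\Big).
\]
\end{lemma}

\begin{proof}
Both claims are preserved under mixtures, so let $\nu$ be the point mass at $x$. Construct $X$ from independent Poisson clocks of rate $\Delta$, one per node, with uniform marks in $[0,1]$. At a ring, node $v$ flips if the mark is at most its current rate divided by $\Delta$. Consider the following event on $[0,\delta]$: each $v\in U$ with $x_v\ne\sigma_v$ rings exactly once, with mark at most $a/\Delta$, and the other nodes of $U$ do not ring. It has probability at least $\kappa^{|U|}$, because $a\delta\le1$. It forces $X(\delta)$ to agree with $\sigma$ on $U$.

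Next let $f=h^\top z_w$. Then
\[
\Gamma(y):=(Lf^2-2fLf)(y)=\sum_vq_v(y)\,[f(y^v)-f(y)]^2\ge a\sum_{u\ne w}h(y_w,u)^2.
\]
By the first claim, $\mu(\Gamma)\ge a\kappa|h^\circ|_2^2$. The entire function
\[
V(\zeta)=e^{(\delta-\zeta)L}\big[(e^{\zeta L}f)^2\big](x)
\]
has $V'(0)=-\mu(\Gamma)$. Jensen's inequality gives $0\le V\le\mu(f^2)$ on $[0,\delta]$. For $|\zeta|\le4\delta$, two applications of Lemma~\ref{lem:analytic} give
\[
|V(\zeta)|\le2\nm{e^{\zeta L}f}{2}^2\le8\nm f3^2\le1152\,|h|_1^2.
\]
By Cauchy's estimates, the Taylor polynomial $V_m$ of degree $m$ at zero satisfies $|V-V_m|\le384\cdot4^{-m}|h|_1^2$ on $[0,\delta]$. Markov's inequality for polynomials of degree at most $m$ states that $|V_m'(0)|\le(2m^2/\delta)\max_{[0,\delta]}|V_m|$. Since $V_m'(0)=V'(0)$, the second claim follows.
\end{proof}

For snapshots, let $\hat\mu$ be the empirical law of the hidden states $X(t_2),X(t_4),\dots,X(t_{2N})$, and let $\lambda=\lambda_n$. For a complete path with $T\ge r$, let $\hat\mu$ be the normalized occupation measure on $[0,T]$, and let $\lambda=\lambda_T$. In both cases put $\Sigma_w(h)=\hat\mu((h^\top z_w)^2)$.

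\begin{lemma}\label{lem:emp}
Fix an integer $j\ge3$, on which the constants may depend, and suppose that $\lambda\le c$. With probability at least $1-\varepsilon/2$, simultaneously for all $|U|\le j$ and all $\sigma,w,h$ and $m\ge1$,
\begin{align}
\hat\mu(x_U=\sigma)&\ge c,\label{E0}\\
|h^\circ|_2^2&\le Cm^2\big(\Sigma_w(h)+(4^{-m}+\lambda)|h|_1^2\big),\label{E1}\\
|h(0)|+|h(1)|&\le|h^\circ|_1+C\sqrt{\Sigma_w(h)}.\label{E2}
\end{align}
For a complete path under \eqref{loglin}, the constants depend only on $a,\Delta,j$.
\end{lemma}

\begin{proof}
We write $\hat\mu$ as the mean of random probability measures $\mu_i$, adapted to a filtration $(\G_i)$, such that
\[
\Ex(\mu_i\mid\G_{i-1})\ge p_*\,\nu_iP_\delta
\]
for some probability measures $\nu_i$ and a constant $p_*>0$.

For snapshots, $\mu_i$ is the point mass at $X(t_{2i})$. The field $\G_i$ is generated by $t_0,\dots,t_{2i}$, the path up to $t_{2i}$, and $Y_0,\dots,Y_{2i-1}$. We take $\delta=\min(r/5,H)$ and $p_*=p_0|J|$, since $t_{2i}-t_{2i-2}\ge\delta$ with at least this probability.

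For a complete path, take $\delta=r/5$ and cut $[0,T]$ into $\lfloor T/(2\delta)\rfloor$ equal blocks. Let $\mu_i$ be the normalized occupation measure of block $i$, and let $\G_i$ be the history up to its end. At least half of each block lies $\delta$ or more after its start, so $p_*=1/2$ works.

Let $\bar\mu$ be the mean of the conditional expectations. Then $\bar\mu\ge p_*\nu P_\delta$ for some $\nu$. There are at most $(2d+1)^j$ events $\{x_U=\sigma\}$ with $|U|\le j$. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-\varepsilon/2$ the measures $\hat\mu$ and $\bar\mu$ differ by at most $C\lambda$ on each of them. Every nonzero entry of $z_wz_w^\top$ is the indicator of such an event, so
\[
\big|\Sigma_w(h)-\bar\mu\big((h^\top z_w)^2\big)\big|\le C\lambda|h|_1^2.
\]
Lemma~\ref{lem:design} now gives \eqref{E0} and \eqref{E1}.

On $\{x_w=s\}$ we have $|h(s)|\le|h^\top z_w|+\sum_u|h(s,u)|$. Average this under $\hat\mu(\cdot\mid x_w=s)$, apply the Cauchy--Schwarz inequality and \eqref{E0}, and sum over $s$. This proves \eqref{E2}.
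\end{proof}

The following lemma is the key estimate. Its first error term vanishes at the true drift.

\begin{lemma}\label{lem:moment}
Assume {\rm(S)} and {\rm(N)}, and fix $\eta\in(0,1]$. With probability at least $1-\varepsilon/2$, for all $w$ and all real functions $f,g$ on $\X$,
\begin{multline*}
\big|D_w(g,f)-\hat\mu\big(g^\sharp\,(f^\sharp-LW_w)\big)\big|\\
\le2\eta\,|g^\sharp|_\infty\nm{f^\sharp-LW_w}{2}
+C\eta^{-\alpha_0}\lambda_n\nm g{2B}\big(1+\nm f{2B}\big).
\end{multline*}
\end{lemma}

\begin{proof}
Use the filtration from the previous proof, extending the sampling beyond $t_n$ if necessary. For $\tilde K\in\{K,K'\}$ let
\[
Z_i(g,f)=g[Y_{2i}]\,f[Y_{2i+1}]\,\tilde K(\tau_i)/p(\tau_i).
\]
This variable is $\G_{i+1}$-measurable. Given $\G_i$, the snapshot $Y_{2i}$ is independent of $(\tau_i,Y_{2i+1})$. By (S), (N) and the Markov property,
\[
\Ex(Z_i(g,f)\mid\G_i)=g^\sharp(X(t_{2i}))\int\tilde K(t)\,P_tf^\sharp(X(t_{2i}))\,dt .
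\]
Let $\Xi(g,f)$ be the mean over $i\le N$ of $Z_i(g,f)-\Ex(Z_i(g,f)\mid\G_i)$.

For monomials $x_A,x_{A'}$ with $l=|A|+|A'|$, we have $|Z_i|\le C\eta^{-\alpha_0}B^l$. The Azuma--Hoeffding inequality gives
\[
|\Xi(x_A,x_{A'})|\le C\eta^{-\alpha_0}B^l\sqrt{\frac{l\log d+\log(8e^2/\varepsilon)}{N}}\le C\eta^{-\alpha_0}(2B)^l\lambda_n,
\]
except with probability $\varepsilon d^{-l}/(4e^2)$. Here we used $N\ge n/4$ and $\sqrt{1+l}\le2^l$. Since $\sum_Ad^{-|A|}=(1+1/d)^d\le e$, these bounds hold for all $A,A'$ and both kernels with probability at least $1-\varepsilon/2$. On that event, bilinearity gives
\[
|\Xi(g,f)|\le C\eta^{-\alpha_0}\lambda_n\nm g{2B}\nm f{2B}\qquad\text{for all }f,g.
\]

Apply this to $(g,f)$ with $K$ and to $(g,x_w)$ with $K'$. Up to the second error term of the lemma, $D_w(g,f)$ equals
\[
\hat\mu\Big(g^\sharp\int\big[K(t)P_tf^\sharp+K'(t)P_tW_w\big]dt\Big)
=\hat\mu\Big(g^\sharp\int K(t)\,P_t(f^\sharp-LW_w)\,dt\Big),
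\]
where we integrated by parts. For each $x$, apply Lemma~\ref{lem:kernel} to $F(\zeta)=e^{\zeta L}(f^\sharp-LW_w)(x)$. By Lemma~\ref{lem:analytic}, $\sup_\Omega|F|\le2\nm{f^\sharp-LW_w}2$. This gives the first error term.
\end{proof}

\begin{lemma}\label{lem:stage}
In the setting of Theorem~\ref{thm:main}, let $\eta\le c$, $R\le R_0$ and $\lambda_n\le\eta^{\alpha_0+1}R$. On the events of Lemma~\ref{lem:emp} (with $j=3$) and Lemma~\ref{lem:moment}, the following holds for all $w$ and all $\gamma\in\Theta$ with $\beta_w\in\Lambda(\gamma,R)$. The error $\bar h=\bar\theta-\beta_w$ of the stage satisfies
\[
|\bar h^\circ|_2\le C\eta^{1/4}R,\qquad|\bar h(0)|+|\bar h(1)|\le5R/2 .
\]
\end{lemma}

\begin{proof}
Since $\lambda_n\le\eta R_0$, Lemma~\ref{lem:emp} applies when $\eta$ is small. Let $\theta\in\Lambda(\gamma,R)$ and $h=\theta-\beta_w$. Then $|h^\circ|_1\le2R$ and $|h|_1\le12R$. Lemma~\ref{lem:moment}, together with \eqref{bnorm}, \eqref{blip} and $(1-2x_w)^2=1$, gives
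\[
\big|G_w(\theta)-\hat\mu\big(z_w(q_\theta-q_w)\big)\big|_\infty\le C\big(\eta|h|_1+\eta^{-\alpha_0}\lambda_n\big)\le C\eta R.
\]
In particular $|G_w(\theta)|_2^2\le Cd$. Both $q_\theta$ and $q_w$ are at least $a$, so $(h^\top z_w)(q_\theta-q_w)\ge a(h^\top z_w)^2$. Therefore
\begin{equation}\label{mono}
a\,\Sigma_w(h)\le h^\top G_w(\theta)+C\eta R^2.
\end{equation}

Put $h^l=\theta^l-\beta_w$. Projection onto a convex set containing $\beta_w$ does not increase the distance to $\beta_w$, so
\[
|h^{l+1}|_2^2\le|h^l|_2^2-\frac{2R}{d\sqrt n}\,(h^l)^\top G_w(\theta^l)+\frac{CR^2}{dn}.
\]
Sum over $l\le dn$ and use $|h^1|_2\le6R$. The mean of $(h^l)^\top G_w(\theta^l)$ is then at most $CR/\sqrt n\le CR\lambda_n\le C\eta R^2$. By \eqref{mono} and the convexity of $\Sigma_w$,
\[
\Sigma_w(\bar h)\le C\eta R^2.
\]
Inequality \eqref{E1} with $m=\lceil\log(1/\eta)\rceil$ gives $|\bar h^\circ|_2^2\le C\eta\log^2(1/\eta)R^2\le C\eta^{1/2}R^2$. Inequality \eqref{E2} bounds the intercept error by $2R+C\sqrt\eta R$, which is at most $5R/2$ for small $\eta$.
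\end{proof}

\section{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) We show that $\gamma\in\Theta$ and $\beta_w\in\Lambda(\gamma,R)$ throughout the procedure. Both hold initially. If any stage is run, we work on the events of Lemmas~\ref{lem:emp} and~\ref{lem:moment}, whose intersection has probability at least $1-\varepsilon$.

Suppose that both properties hold before a stage, and let $\gamma_+$ be the next centre. By \eqref{Theta}, setting slopes to zero preserves membership in $\Theta$, so $\gamma_+\in\Theta$. The vector $\gamma_+^\circ$ is a best Euclidean approximation of $\bar\theta^\circ$ with at most $2k$ nonzero entries, and $\beta_w^\circ$ is a competitor. Hence $|\gamma_+^\circ-\beta_w^\circ|_2\le2|\bar h^\circ|_2$. This difference has at most $4k$ nonzero entries, so by Lemma~\ref{lem:stage},
\[
|\gamma_+^\circ-\beta_w^\circ|_1\le4\sqrt k\,|\bar h^\circ|_2\le C\sqrt k\,\eta^{1/4}R=Cc_0^{1/4}R\le R/2
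\]
for small $c_0$. The intercepts of $\gamma_+$ are those of $\bar\theta$, and their total error is at most $5R/2$. Thus $\beta_w\in\Lambda(\gamma_+,R/2)$, which completes the induction.

At termination $R<\eta^{-\alpha_0-1}\lambda_n$. Therefore $|\hat\beta_w-\beta_w|_1\le6R\le Ck^{2\alpha_0+2}\lambda_n$.

(ii) If $\eta=\lambda_n^{1/(\alpha_0+1)}\le c_0$, apply Lemma~\ref{lem:stage} with $R=R_0\ge1$. That lemma uses no sparsity, and it gives $|\tilde\beta_w^\circ-\beta_w^\circ|_2\le C\eta^{1/4}$. If $\eta>c_0$, the same bound holds with a larger $C$, because $|\beta_w^\circ|_2\le R_0$.

Both parts follow with $\alpha=4\alpha_0+4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Under \eqref{mainbound}, the estimate of a zero slope has modulus at most $\vartheta$. The estimate of a nonzero slope has modulus at least $\beta_{\min}-\vartheta>\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
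Constants may depend on $k$. Since $\iota\le\Delta$, the assumption on $n$ makes $\lambda_n$ as small as needed. We work on the events of Lemma~\ref{lem:emp}, with $j=2k+1$, and of Lemma~\ref{lem:moment}.

The map $f\mapsto f^\sharp$ substitutes $W_v(0)+(W_v(1)-W_v(0))x_v$ for each $x_v$. By (N), this affine function and its inverse have $\nm{\cdot}{1}$-norm at most $3B$. So the map is a bijection on the functions of the coordinates in any set $U$. For such functions with $|U|\le2k+1$, the quantities $\nm f1$, $\nm f{2B}$, $\nm{f^\sharp}2$ and $|f^\sharp|_\infty$ agree up to constant factors.

Define $\varphi_w$ by
\[
\varphi_w^\sharp=LW_w=(W_w(1)-W_w(0))(1-2x_w)q_w .
\]
It depends only on the coordinates in $\pa(w)\cup\{w\}$, so it is admissible in \eqref{LP}, and $\nm{\varphi_w}{2B}\le C$. By Lemma~\ref{lem:moment}, the value of \eqref{LP} at $\varphi_w$ is at most $C\eta^{-\alpha_0}\lambda_n$. The same is then true at $\hat\varphi_w$.

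Let $\psi=\hat\varphi_w-\varphi_w$ and $y=\nm\psi1$. The function $\psi$ depends on at most $2k+1$ coordinates. Linearity of $D_w$ in its first argument gives $|D_w(\psi,\hat\varphi_w)|\le C\eta^{-\alpha_0}\lambda_ny$. By \eqref{E0} and Lemma~\ref{lem:moment} with $g=\psi$ and $f=\hat\varphi_w$,
\[
cy^2\le\hat\mu\big((\psi^\sharp)^2\big)\le C\eta y^2+C\eta^{-\alpha_0}\lambda_n\,y(1+y).
\]
The constants here do not depend on $\eta$. Choose $\eta=c_0$ so that $C\eta\le c/4$, and then take $\lambda_n$ so small that $C\eta^{-\alpha_0}\lambda_n\le c/4$. We obtain $y\le C\lambda_n$. The assumption on $n$ therefore gives $y<\iota/(4B^{k+1})$.

For $u\ne w$ let $S_u=\sum_{A\ni u}|(\varphi_w)_A|$. If $u\notin\pa(w)$, then $S_u=0$. If $u\in\pa(w)$, then
\[
\iota\le\max_x|\varphi_w^\sharp(x^u)-\varphi_w^\sharp(x)|\le2B^{k+1}S_u.
\]
The corresponding sum for $\hat\varphi_w$ differs from $S_u$ by at most $y$. So the threshold $\iota/(4B^{k+1})$ separates the two cases.
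\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
Write $\lambda=\lambda_T$ and $\lambda_*=4(\Delta+5)\lambda$. The assumption on $T$ ensures that $T\ge r$ and that $\lambda\le1$ is small.

Each coordinate of $-T\nabla\ell_w(\beta_w)$ has the form $Z=\int_0^T\phi\,(d\mathcal N_w-q_w\,dt)$, with $\phi$ predictable and $\{0,1\}$-valued. The exponential supermartingale of a counting process gives
\[
\Ex e^{sZ}\le\exp\big(\Delta T(e^s-1-s)\big)\le e^{\Delta Ts^2}\qquad(|s|\le1).
\]
Taking $s=\pm\lambda$, we get $\mathbb P(|Z|>(\Delta+5)T\lambda)\le2(\varepsilon/d)^5$. There are $2d^2$ coordinates in total. Hence $\max_w|\nabla\ell_w(\beta_w)|_\infty\le\lambda_*/4$ with probability at least $1-\varepsilon/2$. We work on this event and on that of Lemma~\ref{lem:emp} with $j=3$.

Let $\mathcal H$ be the set of $h$ for which the penalized objective at $\beta_w+h$ does not exceed its value at $\beta_w$. It is closed and convex, and it contains zero. Take $h\in\mathcal H$ with $|h|_1\le1$, and put $y=|h^\circ|_2$. We have $e^t-1-t\ge t^2/3$ on $[-1,1]$, and $\beta_w^\circ$ has at most $2k$ nonzero entries. Therefore
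\[
\frac a3\Sigma_w(h)\le\frac{\lambda_*}4|h|_1+\lambda_*\big(2\sqrt{2k}\,y-|h^\circ|_1\big).
\]
By \eqref{E2}, $|h|_1\le2|h^\circ|_1+C\sqrt{\Sigma_w(h)}$. Substitute this and use $C\lambda_*\sqrt{\Sigma_w(h)}\le\frac a6\Sigma_w(h)+C\lambda^2$. We obtain
\[
\Sigma_w(h)\le C\lambda(\sqrt k\,y+\lambda),\qquad|h|_1\le C(\sqrt k\,y+\lambda).
\]
Now \eqref{E1} gives
\[
y^2\le Cm^2\big(\lambda\sqrt k\,y+\lambda^2+(4^{-m}+\lambda)ky^2\big).
\]
Choose $m$ of order $\log(2k)$ with $Cm^24^{-m}k\le1/4$. The assumption on $T$ gives $Cm^2\lambda k\le1/4$. It follows that $y\le Cm^2\sqrt k\,\lambda$, and then that $|h|_1\le Cm^2k\lambda\le1/2$.

Thus $\mathcal H$ contains no point with $|h|_1=1$. By convexity it lies inside the unit $l_1$-ball, so it is compact and the minimum is attained. The bound on $y$ applies to every minimizer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(i) Let $\mathbb P_u$ be the law of the observations when the parent is $u$, and let $\mathbb P_0$ be their law when all rates equal $a$. The likelihood of a jump process gives
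\[
{\rm KL}(\mathbb P_u\Vert\mathbb P_0)\le a(\vartheta e^\vartheta-e^\vartheta+1)\,\Ex T\le a\vartheta^2\,\Ex T .
\]
By Fano's inequality, the error probability averaged over the $d-1$ choices of $u$ is at least
\[
1-\frac{a\vartheta^2\,\Ex T+\log2}{\log(d-1)}\ge\frac12.
\]

(ii) The pair $(X_1,X_2)$ moves along the cycle $00\to10\to11\to01\to00$, forwards at rate $q_+$ and backwards at rate $q_-$. The other nodes are independent of it, and their law does not involve $y$. The generator of the pair is circulant. Its eigenvectors do not depend on $y$, and its eigenvalues are
\[
0,\qquad-2(a+\Delta),\qquad-(a+\Delta)\pm iy.
\]
Hence $P_\tau$ is the same for $y=0$ and $y=2\pi/\tau$. This is a four-state version of Speakman's example \cite{Spe}.

(iii) By the same diagonalization, changing $y$ changes each entry of the $4\times4$ transition matrix at time $t$ by at most $e^{-(a+\Delta)t}$. So corresponding rows are within total variation distance $2e^{-(a+\Delta)t}$. Coupling the $n$ transitions one after another, with the same sampling times, proves the claim.
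\end{proof}

\end{document}
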